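\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\rm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The number of selected exact rows needed for consistent estimation\\
in an errors-in-variables model with normal errors\\
of unknown block diagonal covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total least squares with row and column constraints is known to be strongly consistent
when the error covariance is given up to a scalar.
We determine how far a fixed number of exact rows can replace this knowledge.
The errors are normal, and their unknown covariance is block diagonal with a known partition.
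The design is any deterministic sequence whose normalized Gram matrix has a positive definite limit.
With $n$ regressors and $n-1$ exact rows specified in advance,
no estimator is consistent for all such models, even if the covariance is diagonal.
In the diagonal case, however, a single exact row is enough
if it may be selected after the noisy data have been seen.
For every partition, we find the least number of selected rows that permits consistent estimation.
When the number of selected rows is less than $n$ and at least the largest number of regressors in a block,
the minimax rate for sample size $m$ is $(\log m)^{-1/2}$.
\end{abstract}

\section{Introduction}
Fitting a linear relation to variables measured with error leads to a system $AX\approx B$,
where $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are observed and $X\in\R^{n\times\ell}$ is sought.
The total least squares (TLS) solution~\cite{GV1980} is strongly consistent as $m\to\infty$
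if the design is nondegenerate and the error covariance is known up to a scalar~\cite{Gleser1981}.

A part of the data is often free of error.
If some columns of $A$ and $j<n$ rows of $[A\ \ B]$ are exact,
one obtains a TLS problem with row and column constraints~\cite{Demmel1987}.
Aishima~\cite{Aishima2023a} proved that its solution is strongly consistent,
and so is a second estimator built from orthogonal projections.
For a nondegenerate design, however, the exact rows could be deleted without losing consistency.
What the proof relies on is the knowledge of the covariance, which includes the positions of the exact columns.
At the other extreme, $n$ independent exact rows determine $X$ with no knowledge of the errors.
This suggests a way to measure how far the result of~\cite{Aishima2023a} can be improved:
how much of the covariance assumption can $j<n$ exact rows replace?

We answer this question for normal errors whose unknown covariance is block diagonal with a known partition.
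The dimensions $n$ and $\ell$ are fixed,
and the only condition on the design is that its normalized Gram matrix has a positive definite limit.
A consistent estimator is required to converge for every such model.
The answer depends on how the exact rows are obtained.
\begin{itemize}
\item If they are specified in advance, as in~\cite{Aishima2023a}, then no $j<n$ is enough,
even for a diagonal covariance.
\item If they may be selected after the noisy data have been seen, as in an audit of a few records,
then a consistent estimator exists if and only if $j\ge j_*$,
where $j_*$ is given explicitly by the partition.
For a diagonal covariance, $j_*=1$ for all $n$ and $\ell$.
One row then replaces the knowledge of all the error variances and of the positions of the exact columns.
\item If $j<n$ and no block contains more than $j$ regressors,
the minimax rate with selected rows is $(\log m)^{-1/2}$.
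\item Normality cannot simply be dropped.
If independent Laplace variables are added to the errors, no $j<n$ is enough, however the rows are selected.
\end{itemize}

The common idea of the proofs is that a selected exact row
carries about as much information as one product of the unknown covariance matrix with a vector.
For the upper bounds, an orthogonal projection separates the directions in which the data look normal,
where such products can be obtained, from the other directions, where they are not needed.
For the lower bounds, we simulate exact rows by linear queries, up to a bounded likelihood ratio.

Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:aim} formulates the problem and defines $j_*$.
The estimators are constructed and analyzed in Section~\ref{sec:upper}.
The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes.

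\section{Previous study}\label{sec:prev}
We first recall the result to be improved, and then the work closest to our question.
Let $p=n+\ell$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm,
$\preceq$ is the order of symmetric matrices,
and $M_{AA}$ is the leading $n\times n$ submatrix of $M\in\R^{p\times p}$.

\subsection{Strong consistency with exact rows and columns}
The errors-in-variables model is
\begin{align}\label{eq:model}
\bar AX=\bar B,\qquad
\bar C=[\bar A\ \ \bar B]=[\bar c_1,\ldots,\bar c_m]^\top,\qquad
C=[A\ \ B]=[c_1,\ldots,c_m]^\top,\qquad c_i=\bar c_i+e_i,
\end{align}
where $\bar c_1,\bar c_2,\ldots\in\R^p$ are unknown deterministic vectors and the $e_i$ are random errors.
We call the first $n$ coordinates regressors and the last $\ell$ coordinates responses. Put
\begin{align*}
Y=\begin{bmatrix}X\\-I\end{bmatrix}\in\R^{p\times\ell},\qquad S=m^{-1}\bar C^\top\bar C,
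\end{align*}
so that $SY=0$. Matrices such as $Y'$ and $\widehat Y$ are related to $X'$ and $\widehat X$ in the same way.

\begin{assumption}\label{as:old}
The $e_i$ are i.i.d.\ with mean zero and covariance $\sigma^2\,{\rm diag}(0_{k\times k},I)$,
where $k\le n$ is known.
\end{assumption}

\begin{assumption}\label{as:design}
The matrix $m^{-1}\bar A^\top\bar A$ converges to a positive definite limit as $m\to\infty$.
\end{assumption}

\begin{theorem}[{\cite[Theorems 4 and 5]{Aishima2023a}}]\label{thm:old}
Suppose that the first $j<n$ rows of $\bar C$ are linearly independent and are observed exactly.
Under Assumptions~\ref{as:old} and~\ref{as:design},
the constrained TLS solution and the projection estimator of~\cite{Aishima2023a}
both converge to $X$ with probability one.
\end{theorem}

The cited theorems also allow the design to degenerate in the directions fixed by the exact rows.
Collinear designs with exact rows are treated in~\cite{Aishima2023b},
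and much weaker design conditions, without exact rows, in~\cite{Shklyar2018}.
All these results need the covariance up to a scalar.

\subsection{Unknown covariance and the selection of rows}
With normal errors of unknown covariance and a normally distributed design,
$X$ is in general not identifiable from noisy rows~\cite{Reiersol1950}.
A standard remedy is a validation sample, in which both $c_i$ and $\bar c_i$ are recorded.
Its size tends to infinity in the usual theory~\cite{LS1995}.
Validating the records with extreme observed values is an established way to gain efficiency;
see~\cite{ETS2025} and the references there.

The closest result known to us concerns ordinary regression, where $A$ has no errors.
Wang, Yang and Stufken~\cite{WYS2019} select a fixed number, at least $2n$, of rows with extreme regressors.
For normal regressors, the variance of their slope estimator is of order $1/\log m$.
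Large normal regressors also give logarithmic rates in robust regression~\cite{DGKPX2026}.
The gain of a factor $\sqrt{\log m}$ from extreme rows is therefore not new.
In our problem the selected rows are too few to determine $X$,
the true regressors are hidden when the selection is made, and no distribution is assumed for them.
To our knowledge, neither the possibility of consistent estimation nor the number of rows that it needs
has been established in this setting.

Several of our tools are borrowed.
Stein's identity is used to separate normal from nonnormal directions in~\cite{BKSSM2006},
and the differential equation in Lemma~\ref{lem:normal} is Tikhomirov's method~\cite{Tikhomirov1980}.
Lemma~\ref{lem:row} is a form of the selection effect described by Tweedie's formula~\cite{Efron2011}.
For the recovery of structured matrices from a few products with vectors, see~\cite{HT2024}.
The use of Wishart matrices and their Schur complements against adaptive products,
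on which Lemma~\ref{lem:mask} rests, comes from~\cite{BHSW2020}.

\section{Problem setting and the aim of this study}\label{sec:aim}
Fix a partition of $\{1,\ldots,p\}$ into groups $\mathcal G_1,\ldots,\mathcal G_q$.
A group may consist, for example, of the variables measured by one instrument.
The words \emph{block diagonal} always refer to this partition.
We replace Assumption~\ref{as:old} with the following,
which asks less about the covariance and more about the shape of the distribution.

\begin{assumption}\label{as:new}
The $e_i$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma\succeq0$ is block diagonal and otherwise unknown.
\end{assumption}

Since $\Sigma$ may be singular, there may be exact columns at unknown positions.

\begin{definition}[Procedure with $j$ exact rows]
A $j$-row procedure is, for each $m$, a measurable rule of the following form.
It sees $C$ and independent random numbers.
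It selects an index $i_1$ and is told $\bar c_{i_1}$, then selects $i_2$ and is told $\bar c_{i_2}$,
and so on up to $i_j$. It then returns $\widehat X$.
The procedure is called blind if the indices depend only on $m$ and the random numbers.
\end{definition}

The estimators in Theorem~\ref{thm:old} are blind procedures.
Let $n_r$ and $\ell_r$ be the numbers of regressors and responses in $\mathcal G_r$,
and put $d_r=n_r+\min(\ell_r,1)$.
Define $j_*$ as the least integer $j\ge0$ that satisfies at least one of the two conditions
\begin{align}
&\max_r n_r\le j,\label{eq:regular}\\
&\sum_r\max(d_r-j,0)\le1.\label{eq:exceptional}
\end{align}
Condition~\eqref{eq:exceptional} holds without~\eqref{eq:regular} exactly when, after the groups are renumbered,
\begin{align}\label{eq:exc2}
n_1=j+1,\qquad \ell_1=0,\qquad d_r\le j\quad(r\ge2).
\end{align}
Thus $j_*$ is $\max_r n_r$ or $\max_r n_r-1$, and $j_*\ge1$.
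For a diagonal covariance $j_*=1$, and for an unrestricted covariance $j_*=n$.
If $n\ge2$ and we know only that the errors of $A$ are independent of those of $B$, then $j_*=n-1$.
Our aim is to show that $j_*$ is the threshold for consistency,
and to find the best rate under~\eqref{eq:regular} when $j<n$.

For uniform statements, let $\mathcal T(\kappa)$ be the set of triples $(S,\Sigma,X)$ such that
\begin{align*}
S\succeq0,\quad \Sigma\succeq0\ \text{is block diagonal},\quad SY=0,\quad
S_{AA}\succeq\kappa^{-1}I,\quad S+\Sigma\preceq\kappa I.
\end{align*}
The trailing $\ell\times\ell$ submatrix of $S$ is $X^\top S_{AA}X$.
Hence $\|X\|\le\kappa$, and $\mathcal T(\kappa)$ is compact.
Let $\mathcal M_m(\kappa)$ be the set of models~\eqref{eq:model} with $m$ rows
that satisfy Assumption~\ref{as:new} and whose triple lies in $\mathcal T(\kappa)$.
A model satisfying Assumptions~\ref{as:design} and~\ref{as:new}
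belongs to $\mathcal M_m(\kappa)$ for some $\kappa$ and all large $m$.

We use two classical inequalities. Let $\bar\Phi(s)$ be the probability that a standard normal variable exceeds $s$.

\begin{lemma}\label{lem:classical}
{\rm (a)} (Esseen; see~\cite[Chapter 5]{Petrov1995}.)
There is an absolute constant $K$ such that, for a real random variable $\xi$
with characteristic function $\psi$ and every $T>0$,
\begin{align*}
\sup_s|\Pr(\xi>s)-\bar\Phi(s)|\le K\int_{-T}^{T}\frac{|\psi(s)-\exp(-s^2/2)|}{|s|}\,ds+\frac KT.
\end{align*}
{\rm (b)} (Vapnik and Chervonenkis; see~\cite[Chapters 3 and 4]{DL2001}.)
Let $\mathbb P_m$ be the empirical measure of $m\ge2$ independent random vectors in $\R^d$,
and let $\bar{\mathbb P}=\E\,\mathbb P_m$. Then
$\E\sup_H|\mathbb P_m(H)-\bar{\mathbb P}(H)|\le K_d\sqrt{m^{-1}\log m}$,
where $H$ ranges over the intersections of two open half-spaces and $K_d$ depends only on $d$.
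\end{lemma}

Part (b) is usually stated for identically distributed vectors.
Its proof, by symmetrization and Sauer's lemma, uses only independence.

\section{The proposed estimator using selected exact rows}\label{sec:upper}
Suppose that the numbers $w^\top c_i$ look like a standard normal sample.
A row with $w^\top c_i>R$ then owes a predictable part of its size to its error, and $e_i$ is close to $R\Sigma w$.
The exact row reveals $e_i$, and hence an approximation of $\Sigma w$.
This can fail in other directions, where a large row may just be a large row of the design.
We therefore begin by separating the two kinds of directions.

Fix an integer $\kappa$, which the procedures do not use.
In this section, $K$ denotes constants depending only on $p$ and $\kappa$.
The symbol $\OP$ and the phrase \emph{with high probability} (that is, with probability tending to one)
are understood uniformly over $\mathcal M_m(\kappa)$ as $m\to\infty$.

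As a preprocessing step, add an independent $N(0,I)$ vector to each $c_i$.
This replaces $\Sigma$ with $\Sigma+I$ and $\kappa$ with $\kappa+1$.
We keep the same notation, and so assume $\Sigma\succeq I$.
Put $\Gamma=m^{-1}C^\top C$.
The matrix $\Gamma-S-\Sigma$ is the average of the independent centered matrices
$\bar c_ie_i^\top+e_i\bar c_i^\top+e_ie_i^\top-\Sigma$,
whose second moments are at most $K(1+\|\bar c_i\|^2)$. Hence
\begin{align}\label{eq:Gamma}
\E\|\Gamma-S-\Sigma\|_{\rm F}^2\le K/m,
\qquad\text{and}\qquad
\tfrac12I\preceq\Gamma\preceq2\kappa I\ \text{ with high probability}.
\end{align}

\subsection{Orthogonal projection onto the nearly normal directions}
Let $\iota=\sqrt{-1}$, $T=m^{1/(6p+12)}$ and $R=\sqrt{\log T}$. Define
\begin{align*}
g(t)=\frac1m\sum_{i=1}^m(c_i-\iota\Gamma t)\exp(\iota t^\top c_i)\quad(t\in\R^p),\qquad
Q={\rm Re}\int_{\|t\|\le T}g(t)g(t)^*\,dt.
\end{align*}
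For real $w$ we have $w^\top Qw=\int_{\|t\|\le T}|w^\top g(t)|^2dt$.

Take an orthonormal eigenbasis of $Q_{AA}$ and append $\ell$ zeros to each vector.
Collect the vectors with eigenvalue at most $m^{-1/2}$ in a matrix $P$, and the others in $P_\perp$.
Terms containing an empty matrix are read as zero. Put
\begin{align*}
\Pi=PP^\top,\qquad
Y_0=\begin{bmatrix}0\\-I\end{bmatrix},\qquad
\widetilde Y=Y_0-P_\perp(P_\perp^\top QP_\perp)^{-1}P_\perp^\top QY_0,\qquad
\mathcal V={\rm range}\,[P\ \ \widetilde Y].
\end{align*}
All these objects are computed from $C$.
The next lemma shows that only $\Pi Y$ remains to be estimated.

\begin{lemma}\label{lem:projection}
The matrix $D=(I-\Pi)Y-\widetilde Y$ satisfies $\|D\|=\OP(m^{-1/6})$. Moreover,
\begin{align*}
\max\{w^\top Qw:\ w\in\mathcal V,\ \|w\|=1\}=\OP(m^{-1/2}).
\end{align*}
\end{lemma}
\begin{proof}
Since $Y^\top c_i=Y^\top e_i$ and $Y^\top S=0$,
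\begin{align*}
Y^\top g(t)=\frac1m\sum_iY^\top(e_i-\iota\Sigma t)\exp(\iota t^\top c_i)
-\iota Y^\top(\Gamma-S-\Sigma)t\cdot\frac1m\sum_i\exp(\iota t^\top c_i).
\end{align*}
Differentiating the normal characteristic function gives
$\E[(e_i-\iota\Sigma t)\exp(\iota t^\top e_i)]=0$.
The terms of the first sum are thus independent and centered.
With~\eqref{eq:Gamma}, this yields $\E\|Y^\top g(t)\|^2\le K(1+\|t\|^2)/m$, and so
\begin{align}\label{eq:QY}
\E\|Q^{1/2}Y\|_{\rm F}^2\le KT^{p+2}/m=Km^{-5/6}.
\end{align}

From $Y=Y_0+\Pi Y+P_\perp P_\perp^\top Y$ and $P_\perp^\top Q\Pi=0$, we get
$D=P_\perp(P_\perp^\top QP_\perp)^{-1}P_\perp^\top QY$.
Thus $Q^{1/2}D$ is the orthogonal projection of $Q^{1/2}Y$ onto the range of $Q^{1/2}P_\perp$.
By the definition of $P_\perp$ and~\eqref{eq:QY},
\begin{align*}
\|D\|\le m^{1/4}\|Q^{1/2}D\|\le m^{1/4}\|Q^{1/2}Y\|=\OP(m^{-1/6}).
\end{align*}
We also have $\|Q^{1/2}P\|\le m^{-1/4}$ and $\widetilde Y=Y-\Pi Y-D$. Therefore
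\begin{align*}
\|Q^{1/2}\widetilde Y\|\le2\|Q^{1/2}Y\|+m^{-1/4}\|Y\|=\OP(m^{-1/4}).
\end{align*}
Finally, $P^\top\widetilde Y=0$ and $\widetilde Y^\top\widetilde Y\succeq I$.
Every unit vector of $\mathcal V$ is hence of the form $Pu+\widetilde Yv$ with $\|u\|,\|v\|\le1$,
and the second claim follows.
\end{proof}

Let $\mathcal W=\{w\in\mathcal V:w^\top\Gamma w=1\}$. The data look normal in all these directions at once.

\begin{lemma}\label{lem:normal}
We have
\begin{align*}
\sup_{w\in\mathcal W}\ \sup_{s\in\R}\ \bigl|m^{-1}\#\{i:w^\top c_i>s\}-\bar\Phi(s)\bigr|=\OP(1/T).
\end{align*}
\end{lemma}
\begin{proof}
Work on the event in~\eqref{eq:Gamma}.
There $\|w\|\le\sqrt2$ on $\mathcal W$, and $m^{-1}\sum_i\|c_i\|^2\le K$.
Differentiation shows that $t\mapsto w^\top g(t)$ has Lipschitz constant at most $K_1T$ on $\{\|t\|\le T\}$,
for a constant $K_1\ge1$. Put
\begin{align*}
\eta=\min\Bigl\{1,\ \max_{w\in\mathcal W}\ \max_{\|t\|\le T/2}|w^\top g(t)|\Bigr\}.
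\end{align*}
For some $w\in\mathcal W$, we have $|w^\top g|\ge\eta/2$ on a ball of radius $\eta/(2K_1T)$ inside $\{\|t\|\le T\}$.
Lemma~\ref{lem:projection} and $m^{1/2}=T^{3p+6}$ give
\begin{align*}
\eta^{p+2}\le KT^p\,w^\top Qw=\OP(T^{-2p-6}).
\end{align*}
Hence $\eta=\OP(T^{-2})$, and we may assume $\eta<1$.

Now take any $w\in\mathcal W$, and let $\psi(s)=m^{-1}\sum_i\exp(\iota sw^\top c_i)$.
Then $\psi'(s)+s\psi(s)=\iota w^\top g(sw)$, whose modulus is at most $\eta$ for $|s|\le T/3$.
Integrating the derivative of $\exp(s^2/2)\psi(s)$ gives
$|\psi(s)-\exp(-s^2/2)|\le\eta|s|$ on this interval.
Lemma~\ref{lem:classical}(a), applied to the empirical distribution of the $w^\top c_i$,
bounds the supremum in the statement by $K(\eta T+1/T)$.
\end{proof}

\subsection{An exact row as a product with the covariance matrix}
Given $w\in\mathcal W$, draw an index $i(w)$ uniformly from $\{i:w^\top c_i>R\}$, using a fresh random number.
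If this set is empty, put $i(w)=1$.
The following lemma is the main step of the construction.

\begin{lemma}\label{lem:row}
Let $w\in\mathcal W$ be chosen on the basis of $C$ and random numbers. Then
$e_{i(w)}=R\,\Sigma w+\OP(1)$.
\end{lemma}
\begin{proof}
Let $\mathbb P_m$ be the empirical measure of the pairs $(c_i,e_i)$.
Its mean $\bar{\mathbb P}$ is the law of $(c,e)=(\bar c+e,e)$,
where $\bar c$ is a uniformly chosen row of $\bar C$ and $e\sim N(0,\Sigma)$ is independent of it.
Put $\epsilon=T^{-3/4}=\exp(-3R^2/4)$.
By Lemmas~\ref{lem:classical}(b) and~\ref{lem:normal}, with high probability
\begin{align}\label{eq:eps}
|\mathbb P_m(H)-\bar{\mathbb P}(H)|\le\epsilon,\qquad
|\bar{\mathbb P}(w^\top c>s)-\bar\Phi(s)|\le\epsilon
\end{align}
for all intersections $H$ of two open half-spaces, all $w\in\mathcal W$ and all $s$.
Fix data satisfying~\eqref{eq:eps} and the bounds on $\Gamma$ in~\eqref{eq:Gamma}.
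In integrals with respect to $\bar{\mathbb P}$, the vector $w$ is a constant.

Let $u$ be a coordinate vector or its negative, and put $h=u^\top\Sigma w$, so that $|h|\le K$.
Multiplying the law $N(0,\Sigma)$ by $\exp(u^\top e-u^\top\Sigma u/2)$ shifts its mean to $\Sigma u$. Hence
\begin{align*}
\int_{\{w^\top c>R\}}\exp(u^\top e)\,d\bar{\mathbb P}
=\exp(u^\top\Sigma u/2)\,\bar{\mathbb P}(w^\top c>R-h)
\le K\bigl(\bar\Phi(R-h)+\epsilon\bigr).
\end{align*}
Recall that $\bar\Phi(s)\sim(2\pi)^{-1/2}s^{-1}\exp(-s^2/2)$ as $s\to\infty$.
For large $m$, the right side is therefore at most $K\exp(Rh)\bar\Phi(R)$.
Markov's inequality gives
\begin{align*}
\bar{\mathbb P}(w^\top c>R,\ u^\top e>Rh+z)\le K\exp(-z)\bar\Phi(R).
\end{align*}
By~\eqref{eq:eps}, $\mathbb P_m(w^\top c>R)\ge\bar\Phi(R)-2\epsilon>0$.
Given the data and $w$, the probability that $u^\top(e_{i(w)}-R\Sigma w)>z$ is thus at most
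\begin{align*}
\frac{K\exp(-z)\bar\Phi(R)+\epsilon}{\bar\Phi(R)-2\epsilon}\le2K\exp(-z)+o(1).
\end{align*}
A union bound over the $2p$ choices of $u$ completes the proof.
\end{proof}

Let $W=[w_1,\ldots,w_j]$ have its columns in $\mathcal V$. For $\nu=1,\ldots,j$, put
\begin{align}\label{eq:select}
s_\nu=(w_\nu^\top\Gamma w_\nu)^{1/2},\qquad
i_\nu=i(w_\nu/s_\nu),\qquad
z_\nu=\frac{s_\nu}{R}\,(c_{i_\nu}-\bar c_{i_\nu}),
\end{align}
with $i_\nu=1$ if $s_\nu=0$. Let $Z=[z_1,\ldots,z_j]$.
If $W$ is chosen on the basis of $C$ and random numbers and $\|W\|=\OP(1)$, then Lemma~\ref{lem:row} gives
\begin{align}\label{eq:Z}
Z=\Sigma W+\OP(1/R).
\end{align}
All $j$ indices are selected before any exact row is seen.

\subsection{Design of the estimator and its consistency analysis}
For a matrix or vector $M$ with $p$ rows, let $M_{[r]}$ consist of the rows in $\mathcal G_r$.
For a block diagonal $\Delta$, let $\Delta_r$ be its $r$th block.

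First suppose that~\eqref{eq:regular} holds.
Draw $G\in\R^{p\times j}$ with independent standard normal entries, put $W=\Pi G$, and compute $Z$ by~\eqref{eq:select}.
Among the symmetric block diagonal matrices that minimize $\|\widehat\Sigma W-Z\|_{\rm F}$,
let $\widehat\Sigma$ be the one of least Frobenius norm. Define
\begin{align}\label{eq:hatY}
F=\Gamma-\widehat\Sigma,\qquad
\widehat Y=\begin{bmatrix}\widehat X\\-I\end{bmatrix}
=\bigl(I-P(P^\top FP)^{-1}P^\top F\bigr)\widetilde Y,
\end{align}
with $\widehat X=0$ if $P^\top FP$ is singular.

\begin{theorem}[Rate of convergence]\label{thm:rate}
If $\max_rn_r\le j$, the $j$-row procedure~\eqref{eq:hatY} satisfies, for every $\kappa$,
\begin{align*}
\lim_{z\to\infty}\ \limsup_{m\to\infty}\ \sup_{\mathcal M_m(\kappa)}
\Pr\Bigl(\|\widehat X-X\|>\frac{z}{\sqrt{\log m}}\Bigr)=0.
\end{align*}
\end{theorem}
\begin{proof}
Put $\Delta=\widehat\Sigma-\Sigma$.
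Since $\Sigma$ is a candidate in the least squares problem,~\eqref{eq:Z} gives
$\|\Delta W\|_{\rm F}\le2\|Z-\Sigma W\|_{\rm F}=\OP(1/R)$.

The last $\ell$ rows of $\Pi$ vanish, so ${\rm rank}(\Pi_{[r]})\le n_r\le j$.
Let the columns of $V$ be an orthonormal basis of the row space of $\Pi_{[r]}$.
Given $C$, the matrix $V^\top G$ has independent standard normal entries and no more rows than columns.
Its Moore--Penrose inverse $(V^\top G)^+$ is therefore a right inverse almost surely, and has norm $\OP(1)$.
From $\Pi_{[r]}=\Pi_{[r]}VV^\top$ we obtain
\begin{align*}
\Delta_r\Pi_{[r]}=(\Delta W)_{[r]}(V^\top G)^+V^\top=\OP(1/R).
\end{align*}
Thus $\Delta P=\OP(1/R)$. Since $\Delta$ is symmetric,~\eqref{eq:Gamma} gives $P^\top F=P^\top S+\OP(1/R)$.
Using $P^\top SP\succeq\kappa^{-1}I$ and $SY=0$, we get
\begin{align*}
(P^\top FP)^{-1}=\OP(1),\qquad P^\top F=\OP(1),\qquad P^\top FY=\OP(1/R).
\end{align*}
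The matrix multiplying $\widetilde Y$ in~\eqref{eq:hatY} annihilates $P$, and $\widetilde Y=Y-\Pi Y-D$. Hence
\begin{align*}
\widehat Y=\bigl(I-P(P^\top FP)^{-1}P^\top F\bigr)(Y-D)=Y+\OP(1/R)
\end{align*}
by Lemma~\ref{lem:projection}. The claim follows because $R^2=(6p+12)^{-1}\log m$.
\end{proof}

Next suppose that~\eqref{eq:exc2} holds.
Now $j$ products can leave one parameter of the first block undetermined.
The next lemma shows that the singularity of $S$ determines this parameter whenever it affects $X$.
Let $\xi=(G,\lambda,\gamma)\in\R^{p\times j}\times\R^\ell\times\R^j$ have independent standard normal entries.

\begin{lemma}\label{lem:ident}
Assume~\eqref{eq:exc2}. Fix $(S,\Sigma,X)\in\mathcal T(\kappa)$
and an orthogonal projector $\Pi$ whose range lies in $\R^n\times\{0\}$.
Put $W_0=\Pi G+(I-\Pi)Y\lambda\gamma^\top$.
For almost every $\xi$, every $(S',\Sigma',X')\in\mathcal T(\kappa)$ for which the three matrices
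\begin{align}\label{eq:three}
S'+\Sigma'-S-\Sigma,\qquad(\Sigma'-\Sigma)W_0,\qquad(I-\Pi)(Y'-Y)
\end{align}
vanish has $X'=X$.
\end{lemma}
\begin{proof}
Put $\Delta=\Sigma'-\Sigma=S-S'$ and $\mathcal U={\rm range}(\Pi)+\R Y\lambda$.
Given $\lambda\ne0$, the columns of $W_0$ are independent nondegenerate normal vectors in $\mathcal U$.
The response part of every vector of $\mathcal U$ is a multiple of $\lambda$.
Hence $\mathcal U_r=\{u_{[r]}:u\in\mathcal U\}$ has dimension at most $d_r$.

If $\dim\mathcal U_r\le j$, the columns of $(W_0)_{[r]}$ span $\mathcal U_r$ almost surely,
so $\Delta_r$ vanishes on $\mathcal U_r$.
The only other possibility is $r=1$ and $\mathcal U_1=\R^{j+1}$.
In that case $(W_0)_{[1]}$ has a density given $\lambda$, and its columns span a hyperplane almost surely.
Let $v$ be a unit normal of this hyperplane, extended by zeros to $\R^p$.
By symmetry, $\Delta_1$ is a multiple of $v_{[1]}v_{[1]}^\top$.
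If $\dim\mathcal U_1\le j$, put $v=0$. In both cases there is $\mu\in\R$ with
\begin{align}\label{eq:rankone}
\Delta u=\mu\,vv^\top u\qquad(u\in\mathcal U).
\end{align}
Almost surely, either $v^\top Y=0$ or $v^\top Y\lambda\ne0$.
Indeed, if $v\ne0$ and $Y_{[1]}\ne0$, then almost surely $Y_{[1]}\lambda$ is nonzero and lies outside the hyperplane.
None of the null sets excluded so far depends on $(S',\Sigma',X')$.

Suppose that $v^\top Y\lambda\ne0$.
The null spaces of $S$ and $S'$ are the ranges of $Y$ and $Y'$,
and $Y'\lambda\in\mathcal U$ because $Y'-Y=\Pi(Y'-Y)$.
As quadratic forms on $\mathcal U$, the matrices $S$ and $S'$ are thus nonnegative,
with null spaces $\R Y\lambda$ and $\R Y'\lambda$.
By~\eqref{eq:rankone}, one form dominates the other, so these two lines coincide.
Evaluating both forms at $Y\lambda$ gives $\mu(v^\top Y\lambda)^2=0$, that is, $\mu=0$.

In either case,~\eqref{eq:rankone} gives $Y^\top\Delta\Pi=0$.
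Since $SY=S'Y'=0$, it follows that $\Pi S'(Y'-Y)=0$.
The columns of $Y'-Y$ lie in the range of $\Pi$, on which $S'$ is positive definite. Hence $Y'=Y$.
\end{proof}

Under~\eqref{eq:exc2}, put $W=\Pi G+\widetilde Y\lambda\gamma^\top$ and compute $Z$ by~\eqref{eq:select}.
Call a triple $(S',\Sigma',X')$ admissible if
\begin{align}\label{eq:adm}
\max\bigl\{\|S'+\Sigma'-\Gamma\|,\ \|\Sigma'W-Z\|,\ \|(I-\Pi)Y'-\widetilde Y\|\bigr\}\le R^{-1/2}.
\end{align}
Take the least integer $\kappa'\ge1$ for which $\mathcal T(\kappa')$ contains an admissible triple.
Let $\widehat X$ be the matrix $X'$ of the lexicographically first such triple.
If there is no such $\kappa'$, put $\widehat X=0$.

\begin{theorem}[Consistency]\label{thm:consistency}
Let $j\ge j_*$. There is a $j$-row procedure with $\widehat X\to X$ in probability,
uniformly over $\mathcal M_m(\kappa)$ for every $\kappa$.
There is also a $j$-row procedure with $\widehat X\to X$ with probability one
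for every model satisfying Assumptions~\ref{as:design} and~\ref{as:new}.
\end{theorem}
\begin{proof}
Under~\eqref{eq:regular}, the first claim follows from Theorem~\ref{thm:rate}. Assume~\eqref{eq:exc2}.
For $\tau=(S,\Sigma,X)$ and $\Pi$ as in Lemma~\ref{lem:ident},
let $\rho(\epsilon,\tau,\Pi,\xi)$ be the maximum of $\|X'-X\|$ over the triples of $\mathcal T(\kappa)$
for which all three matrices~\eqref{eq:three} have norm at most $\epsilon$.
By compactness, $\rho$ is jointly upper semicontinuous. We claim that, for every $\delta>0$,
\begin{align}\label{eq:usc}
\lim_{\epsilon\downarrow0}\ \sup_{\tau,\Pi}\ \Pr\bigl(\rho(\epsilon,\tau,\Pi,\xi)>\delta\bigr)=0.
\end{align}
Otherwise the probability stays bounded away from zero along a sequence
$(\epsilon_\nu,\tau_\nu,\Pi_\nu)$ converging to some $(0,\tau,\Pi)$.
But Lemma~\ref{lem:ident} gives
$\limsup_\nu\rho(\epsilon_\nu,\tau_\nu,\Pi_\nu,\xi)\le\rho(0,\tau,\Pi,\xi)=0$ almost surely, a contradiction.

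By~\eqref{eq:Gamma},~\eqref{eq:Z} and Lemma~\ref{lem:projection}, the true triple is admissible with high probability.
The selected triple then lies in $\mathcal T(\kappa)$.
Also $W_0-W=D\lambda\gamma^\top=\OP(m^{-1/6})$.
Applying~\eqref{eq:adm} to both triples, we obtain
$\|\widehat X-X\|\le\rho(3R^{-1/2},\tau,\Pi,\xi)$ with high probability.
Since $\xi$ is independent of $\Pi$, the first claim follows from~\eqref{eq:usc}.

For the second claim, choose $m_1<m_2<\cdots$ such that the first procedure satisfies
$\Pr(\|\widehat X-X\|>1/\nu)\le2^{-\nu}$ on $\mathcal M_{m_\nu}(\nu)$.
For $m_\nu\le m<m_{\nu+1}$, keep the indices and the estimate that it produced from the first $m_\nu$ rows.
A model satisfying the two assumptions lies in $\mathcal M_{m_\nu}(\nu)$ for all large $\nu$,
so the Borel--Cantelli lemma applies.
\end{proof}

\begin{remark}
Each estimate uses at most $j$ exact rows, but the selected indices change with $m$.
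The theorem does not say that the same $j$ rows serve for all sample sizes.
\end{remark}

\section{Lower bounds for all procedures}\label{sec:lower}
In this section, a model with infinitely many rows is drawn from a prior distribution that does not depend on $m$.
In the proofs, $\Pr$ includes this randomness.
If a procedure is consistent in probability for every model, dominated convergence gives
$\Pr(\|\widehat X-X\|\le\delta)\to1$ for every $\delta>0$.
To exclude consistency, it is therefore enough to keep this probability away from one for some $\delta$.
The constants $K\ge1$ now depend only on the prior.

In our priors the $\bar c_i$ are i.i.d.\ $N(0,\bar S)$, given a parameter that determines $\bar S$, $\Sigma$ and $X$,
with $\bar SY=0$ and $\bar S_{AA}\succ0$.
Assumption~\ref{as:design} then holds almost surely by the strong law of large numbers.
For normal errors with $\Sigma\succ0$, put $\bar\Gamma=\bar S+\Sigma$.
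Given the parameter and $C$, the true rows are independent, and
\begin{align}\label{eq:cond}
\bar c_i\sim N(\bar S\bar\Gamma^{-1}c_i,V),\qquad
V=\bar S^{1/2}\bigl(I-\bar S^{1/2}\bar\Gamma^{-1}\bar S^{1/2}\bigr)\bar S^{1/2}\preceq\bar S.
\end{align}
The middle factor is positive definite because $\bar S\prec\bar\Gamma$. So $V$ and $\bar S$ have the same range.

The next lemma lets us replace these conditional laws with simpler ones, at a cost independent of $m$.

\begin{lemma}\label{lem:compare}
Let $X$ be a function of a random parameter $\vartheta$.
Suppose that, given $(\vartheta,C)$, the $\bar c_i$ are independent with laws $\mu_i$.
Define a reference experiment $\Pr'$ by keeping the law of $(\vartheta,C)$
and replacing each $\mu_i$ with a law $\mu_i'$.
If $\mu_i\le K\mu_i'$ for all $i$ in a set $J$ determined by $C$, then every $j$-row procedure satisfies
\begin{align*}
\Pr\bigl(\|\widehat X-X\|\le\delta,\ i_1,\ldots,i_j\in J\bigr)\le K^j\,{\Pr}'\bigl(\|\widehat X-X\|\le\delta\bigr).
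\end{align*}
\end{lemma}
\begin{proof}
Fix $\vartheta$, $C$ and the random numbers, and split the event on the left by the value of $(i_1,\ldots,i_j)$.
Each part is determined by the at most $j$ rows with those indices.
The joint law of these rows is at most $K^j$ times their reference law. Summing over the parts gives the claim.
\end{proof}

\subsection{Blind selection, the rate, and the role of normality}

\begin{theorem}[Lower bounds for a diagonal covariance]\label{thm:diag}
Let $0\le j<n$, and consider the models satisfying Assumptions~\ref{as:design} and~\ref{as:new}
in which $\Sigma$ is diagonal and positive definite.
\begin{enumerate}
\item[{\rm (a)}] No blind $j$-row procedure is consistent in probability for all these models.
\item[{\rm (b)}] No $j$-row procedure has $\sqrt{\log m}\,(\widehat X-X)\to0$ in probability for all these models.
Moreover, there are $\kappa$ and $K$ such that every $j$-row procedure satisfies
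\begin{align*}
\liminf_{m\to\infty}\ \sup_{\mathcal M_m(\kappa)}
\Pr\Bigl(\|\widehat X-X\|>\frac{\delta}{\sqrt{\log m}}\Bigr)\ge1-K\delta\qquad(\delta>0).
\end{align*}
\item[{\rm (c)}] If an independent variable with density $\frac12\exp(-|s|)$ is added to every entry of every $e_i$,
then no $j$-row procedure is consistent in probability for all the resulting models.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $\ell=1$.
Further responses can be taken to be pure noise with a fixed law, and counted among the random numbers.

\emph{The prior.}
Let $\mathbf 1\in\R^p$ be the vector of ones, and put $\bar\Gamma=2I-\mathbf 1\mathbf 1^\top/p$.
For $x\in\R^n$ near $x_0=(-1,\ldots,-1)^\top$, define
\begin{align*}
y=\begin{bmatrix}x\\-1\end{bmatrix},\qquad
\Sigma_x={\rm diag}\Bigl(\frac{(\bar\Gamma y)_1}{y_1},\ldots,\frac{(\bar\Gamma y)_p}{y_p}\Bigr),\qquad
\bar S_x=\bar\Gamma-\Sigma_x.
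\end{align*}
Then $\bar S_xy=0$, $\Sigma_{x_0}=I$ and $\bar S_{x_0}=I-\mathbf 1\mathbf 1^\top/p$.
On a small closed cube centered at $x_0$, of side $s_0\le1$,
the matrix $\Sigma_x$ is therefore positive definite, and $\bar S_x$ is positive semidefinite with null space $\R y$.
In particular, $(\bar S_x)_{AA}\succ0$.
Draw $X=x$ uniformly from this cube.
The $c_i$ are then i.i.d.\ $N(0,\bar\Gamma)$ and independent of $x$.

\emph{A bound for selected rows of limited size.}
We show that, for all $m$, $\Lambda\ge1$ and $\delta>0$,
\begin{align}\label{eq:Lambda}
\Pr\Bigl(\|\widehat X-x\|\le\delta,\ \max_\nu\|c_{i_\nu}\|\le\Lambda\Bigr)\le K\Lambda\delta.
\end{align}
Divide the cube into subcubes of side $\rho=s_0/\lceil\Lambda\rceil$.
Condition on $x$ lying in one of them, with center $x_*$.
Write $\bar c_i=(\bar a_i^\top,\bar a_i^\top x)^\top$.
By~\eqref{eq:cond} and compactness, the conditional law of $\bar a_i$ is normal,
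with covariance between $K^{-1}I$ and $2I$ and with mean $L_xc_i$, where $L_x$ is Lipschitz in $x$.
If $\|c_i\|\le\Lambda$, then $\|L_xc_i-L_{x_*}c_i\|\le K\rho\Lambda\le K$.
The conditional density of $\bar a_i$ at $a$ is then at most
\begin{align*}
K\exp\bigl(-\|a-L_xc_i\|^2/4\bigr)\le K'\exp\bigl(-\|a-L_{x_*}c_i\|^2/8\bigr)
\end{align*}
with another constant $K'$.
So Lemma~\ref{lem:compare} applies with $J=\{i:\|c_i\|\le\Lambda\}$ and the reference laws given by
$\bar a_i\sim N(L_{x_*}c_i,4I)$ and $\bar c_i=(\bar a_i^\top,\bar a_i^\top x)^\top$.

The reference experiment is defined for all $x\in\R^n$, and in it $(C,\bar A)$ is independent of $x$.
The uniform law on the subcube is at most a constant times $N(x_*,\rho^2I)$,
so we may give $x$ this normal law at the cost of a constant factor.
Given $C$, $\bar A$ and the random numbers, the procedure learns $j$ adaptively chosen linear functionals of $x$.
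Conditioning on them one at a time leaves $x$ normal,
with covariance $\rho^2$ times an orthogonal projector of rank at least $n-j\ge1$.
Any ball of radius $\delta$ thus has conditional probability at most $\delta/\rho\le2\Lambda\delta/s_0$.
Averaging over the subcubes proves~\eqref{eq:Lambda}.

\emph{Proof of (a).}
For a blind procedure, each $c_{i_\nu}$ has law $N(0,\bar\Gamma)$.
Choose $\Lambda$, independent of $m$, with $\Pr(\max_\nu\|c_{i_\nu}\|>\Lambda)\le1/4$.
For $\delta=1/(4K\Lambda)$, the bound~\eqref{eq:Lambda} gives $\Pr(\|\widehat X-x\|\le\delta)\le1/2$ for all $m$.

\emph{Proof of (b).}
With probability tending to one, $\max_{i\le m}\|c_i\|\le K\sqrt{\log m}$. Hence~\eqref{eq:Lambda} gives
\begin{align*}
\limsup_{m\to\infty}\Pr\bigl(\sqrt{\log m}\,\|\widehat X-x\|\le\delta\bigr)\le K\delta.
\end{align*}
The first claim follows by dominated convergence.
The second follows because, for a large fixed $\kappa$,
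the drawn model lies in $\mathcal M_m(\kappa)$ with prior probability tending to one.

\emph{Proof of (c).}
Use the same prior. The matrix $C$ is still independent of $x$.
The error density $f_x$ is a convolution with the product Laplace density, so
$|\log f_x(c-\bar c)-\log f_x(c)|\le\|\bar c\|_1$ for all $c$ and $\bar c$.
Let $\varphi_x$ be the density of $N(0,(\bar S_x)_{AA})$.
By Bayes' formula, the density of $\bar a_i$ given $(x,C)$ is at most
\begin{align*}
\frac{\varphi_x(a)\exp(K\|a\|)}{\int\varphi_x(a')\exp(-K\|a'\|)\,da'}\le K'\exp(-\|a\|^2/8),
\end{align*}
whatever the value of $c_i$.
Repeat the proof of~\eqref{eq:Lambda} with the undivided cube, $J=\{1,\ldots,m\}$ and the reference law $\bar a_i\sim N(0,4I)$.
This gives $\Pr(\|\widehat X-x\|\le\delta)\le K\delta$ for all $m$.
\end{proof}

A diagonal matrix is block diagonal for every partition.
Theorems~\ref{thm:rate} and~\ref{thm:diag}(b) therefore show that
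the minimax rate over $\mathcal M_m(\kappa)$, for large $\kappa$, is $(\log m)^{-1/2}$ whenever $\max_rn_r\le j<n$.

\subsection{The number of exact rows}
It remains to exclude $j<j_*$.
The selected rows may now be large, and each selection may use the earlier answers.
We use the fact that a Wishart matrix of rank $j$ hides every small symmetric perturbation from $j$ adaptive products.

Let $0\le j\le b$ and $\Omega=GG^\top$, where $G\in\R^{b\times j}$ has independent standard normal entries.
Consider randomized algorithms that access a matrix only through its products with $j$ adaptively chosen vectors.
Let $\omega_{b,j}(\epsilon)$ be the supremum of the total variation distance
between the laws of the outputs for $\Omega$ and for $\Omega+\Delta$.
The supremum is over all such algorithms and all fixed symmetric $\Delta$ with $\|\Delta\|\le\epsilon$.

\begin{lemma}\label{lem:mask}
We have $\omega_{b,j}(\epsilon)\to0$ as $\epsilon\downarrow0$.
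\end{lemma}
\begin{proof}
We use induction on $j$, starting from $\omega_{b,0}=0$.
Fix the random numbers of the algorithm.
We may assume that its first vector $u$ has unit length.
By rotational invariance, we may take $u$ to be the first coordinate vector.
The vector $\gamma=G^\top u$ and the matrix $G'=(I-uu^\top)G$ are independent.
With $z=\Omega u$ and $\Psi(z)=zz^\top/(u^\top z)$, we have
\begin{align*}
z=\|\gamma\|^2u+G'\gamma,\qquad
\Omega_1:=\Omega-\Psi(z)=G'\Bigl(I-\frac{\gamma\gamma^\top}{\|\gamma\|^2}\Bigr)G'^\top.
\end{align*}
Thus $z$ has a density on $\R^b$, and $u^\top z>0$ almost surely.
Given $(\gamma,G'\gamma)$, the matrix $\Omega_1$, viewed on $u^\perp$, has the law of $\Omega$ with $(b-1,j-1)$ in place of $(b,j)$.
In particular, it is independent of $z$.

Given that the first answer is $z$, the accessed matrix is distributed as $\Psi(z)+\Omega_1$ in the first experiment.
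In the second it is distributed as $\Psi(z)+\Omega_1+\Delta'(z)$, where
\begin{align*}
\Delta'(z)=\Psi(z-\Delta u)+\Delta-\Psi(z).
\end{align*}
Since $\Psi(z)u=z$, we have $\Delta'(z)u=0$. So $\Delta'(z)$ is a symmetric matrix on $u^\perp$.
As $\Psi(z)$ is known, the rest of the algorithm makes $j-1$ products with $\Omega_1$ or with $\Omega_1+\Delta'(z)$.
The distance between the outputs is therefore at most
\begin{align*}
{\rm TV}(z,\,z+\Delta u)+\E\,\omega_{b-1,j-1}\bigl(\|\Delta'(z)\|\bigr).
\end{align*}
Here ${\rm TV}$ is the distance between the two laws, and the integrand is read as $1$ if $u^\top(z-\Delta u)\le0$.
The first term tends to zero uniformly for $\|\Delta\|\le\epsilon$, by the continuity of translation in $L^1$.
For each $z$ with $u^\top z>0$, we have $\sup_{\|\Delta\|\le\epsilon}\|\Delta'(z)\|\to0$.
The second term thus tends to zero uniformly, by the induction hypothesis and bounded convergence.
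\end{proof}

\begin{theorem}[Necessity of $j_*$ rows]\label{thm:number}
If $0\le j<j_*$, no $j$-row procedure is consistent in probability
for all models satisfying Assumptions~\ref{as:design} and~\ref{as:new}.
\end{theorem}
\begin{proof}
\emph{Choice of two coordinates.}
Since~\eqref{eq:regular} fails, we may assume $n_1\ge j+1$. Choose a regressor $\alpha\in\mathcal G_1$.
If $d_1\ge j+2$, choose $\beta\in\mathcal G_1\setminus\{\alpha\}$ and put $\mathcal J=\{1\}$.
Otherwise, since~\eqref{eq:exceptional} fails, we may assume $d_2\ge j+1$.
Then choose $\beta\in\mathcal G_2$ and put $\mathcal J=\{1,2\}$.
In both cases, each $\mathcal G_r$ with $r\in\mathcal J$ contains
\begin{enumerate}
\item[(i)] at least $j$ regressors other than $\alpha$, and
\item[(ii)] at least $j$ indices other than $\alpha$ and $\beta$.
\end{enumerate}
By (i), $n-1-j|\mathcal J|\ge0$.

\emph{The prior.}
Let $u_\alpha$ and $u_\beta$ be the coordinate vectors with indices $\alpha$ and $\beta$.
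Draw the following objects independently.
The number $\theta$ is uniform on $[1,2]$.
For $r\in\mathcal J$, the matrix $G_r\in\R^{p\times j}$ has independent standard normal entries
in the rows of $\mathcal G_r$, and zeros elsewhere.
The matrix $H\in\R^{p\times(n-1-j|\mathcal J|)}$ has independent standard normal entries. Put
\begin{align*}
N=\bigl[\,(G_r)_{r\in\mathcal J}\ \ \ H\ \ \ \theta^{1/2}u_\alpha+\theta^{-1/2}u_\beta\,\bigr]\in\R^{p\times n},
\qquad\bar S=NN^\top.
\end{align*}
Almost surely, the first $n$ rows of $N$ form a nonsingular matrix, and $[N\ \ u_\alpha]$ has rank $n+1$.
To see this, note that for fixed $\theta$ each property says that a polynomial in the normal entries is nonzero.
One instance of each is therefore enough.
For the first, (i) lets us take the $n-1$ columns of the $G_r$ and $H$
to be the coordinate vectors of the regressors other than $\alpha$.
For the second, (ii) and $p-2\ge n-1$ let us take them
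to be distinct coordinate vectors other than $u_\alpha$ and $u_\beta$.

Thus $\bar S_{AA}\succ0$, and $N^\top Y=0$ defines $X$.
The row $Y_\alpha=u_\alpha^\top Y$ is nonzero, because $u_\alpha$ is not in the range of $N$.
The last column of $N$ gives $\theta Y_\alpha+Y_\beta=0$, and so
\begin{align}\label{eq:theta}
\theta=-Y_\alpha Y_\beta^\top/\|Y_\alpha\|^2.
\end{align}
For a constant $L\ge2$, define
\begin{align*}
M_\theta=\sum_{r\in\mathcal J}G_rG_r^\top+\theta u_\alpha u_\alpha^\top+\theta^{-1}u_\beta u_\beta^\top,
\qquad\Sigma=LI-M_\theta.
\end{align*}
Then $\Sigma$ is block diagonal, and
\begin{align*}
\bar\Gamma=\bar S+\Sigma=LI+HH^\top+u_\alpha u_\beta^\top+u_\beta u_\alpha^\top
\end{align*}
is positive definite and depends only on $H$. Fix $L$ so large that the event
\begin{align*}
\mathcal E=\{\Sigma\succeq I,\ \ \bar S\preceq LI,\ \ \bar S_{AA}\succeq L^{-1}I,\ \ \|Y_\alpha\|\ge L^{-1}\}
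\end{align*}
has probability at least $1/2$. The prior is the law of the parameter conditioned on $\mathcal E$.

\emph{Simulation of exact rows by products.}
On $\mathcal E$ we have $\bar\Gamma\succeq(1+1/L)\bar S$, so $V\succeq\bar S/(L+1)$ in~\eqref{eq:cond}.
By eigenvalue interlacing, the $n$ nonzero eigenvalues of $\bar S$ lie in $[1/L,L]$. Hence
\begin{align*}
V\preceq\bar S\preceq L\bar S^2\preceq L^2(L+1)V.
\end{align*}
Comparing densities on the range of $\bar S$, we see that the law~\eqref{eq:cond} is at most $K$ times the law of
\begin{align}\label{eq:ref}
\bar S\bigl(\bar\Gamma^{-1}c_i+\sqrt L\,\zeta_i\bigr),\qquad\zeta_i\sim N(0,I).
\end{align}
We use~\eqref{eq:ref}, with independent $\zeta_i$, as the reference law in Lemma~\ref{lem:compare}.
The reference experiment, with $c_i\sim N(0,\bar\Gamma)$, also makes sense without conditioning on $\mathcal E$.
Let $\Pr''$ denote this unconditioned version.

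Define $\widehat\theta$ by substituting $\widehat Y$ in~\eqref{eq:theta}, with $\widehat\theta=0$ if $\widehat Y_\alpha=0$.
On $\mathcal E$ we have $\|X\|\le L$ and $\|Y_\alpha\|\ge1/L$.
There $\|\widehat X-X\|\le\delta\le1/(2L)$ implies $|\widehat\theta-\theta|\le K\delta$. For such $\delta$, we obtain
\begin{align}\label{eq:transfer}
\Pr\bigl(\|\widehat X-X\|\le\delta\bigr)\le2K^j\,{\Pr}''\bigl(|\widehat\theta-\theta|\le K\delta\bigr).
\end{align}

\emph{The products do not determine $\theta$.}
Under $\Pr''$, the collection $(H,C,\zeta_1,\ldots,\zeta_m)$ is independent of $\theta$ and the $G_r$.
We count it among the random numbers.
Since $\bar S=\bar\Gamma-LI+M_\theta$, an answer~\eqref{eq:ref} can be computed
from one product with each of the blocks of $M_\theta$ indexed by $\mathcal J$.
Given $\theta$, these blocks are independent Wishart matrices of rank $j$, each shifted by a fixed matrix.
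Replacing $\theta$ with $\theta'\in[1,2]$ changes each shift by at most $|\theta-\theta'|$ in norm.
Change the blocks one at a time, treating the other block, if there is one, as part of the algorithm.
This shows that the laws of $\widehat\theta$ given $\theta$ and given $\theta'$
differ in total variation by at most $\omega(|\theta-\theta'|)$, where
$\omega=\sum_{r\in\mathcal J}\omega_{|\mathcal G_r|,j}$.

Divide $[1,2]$ into $\nu$ equal intervals.
On each interval, replace the law of $\widehat\theta$ given $\theta$ with its law at the midpoint.
This changes probabilities by at most $\omega(1/\nu)$,
and makes $\widehat\theta$ independent of the uniformly distributed $\theta$ within the interval. Therefore
\begin{align*}
{\Pr}''\bigl(|\widehat\theta-\theta|\le K\delta\bigr)\le\omega(1/\nu)+2K\nu\delta.
\end{align*}
By Lemma~\ref{lem:mask}, we can choose first $\nu$ and then $\delta>0$
so that the right side of~\eqref{eq:transfer} is at most $1/2$.
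Neither choice depends on $m$ or on the procedure, and the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For normal errors and designs satisfying Assumption~\ref{as:design},
we have determined when $j$ exact rows can take the place of a known error covariance,
given only that the covariance is block diagonal with a known partition.
Fewer than $n$ rows specified in advance never do so for all models (Theorem~\ref{thm:diag}(a)).
Rows selected from the data do so exactly when $j\ge j_*$ (Theorems~\ref{thm:consistency} and~\ref{thm:number}),
and one row is enough for a diagonal covariance.
Both directions rest on the comparison of an exact row with a matrix-vector product,
made in Lemma~\ref{lem:row} and in~\eqref{eq:ref}.

The price of the weaker covariance assumption is high.
For $\max_rn_r\le j<n$, the minimax rate is $(\log m)^{-1/2}$ (Theorems~\ref{thm:rate} and~\ref{thm:diag}(b)).
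Accuracy $\epsilon$ thus needs a sample size exponential in $\epsilon^{-2}$ in the worst case.
The results describe the information in the exact rows, and the procedures are not tuned for moderate $m$.

In the exceptional case~\eqref{eq:exc2}, we have proved consistency and the lower bound $(\log m)^{-1/2}$,
but we have not determined the minimax rate.
Theorem~\ref{thm:diag}(c) shows that some condition on the error distribution is necessary,
and the weakest such condition is also left open.

\begin{thebibliography}{99}

\bibitem{Aishima2023a}
K.~Aishima, Consistent estimation with the use of orthogonal projections for a linear regression model
with errors in the variables, arXiv:2302.06824, 2023.

\bibitem{Aishima2023b}
K.~Aishima, Strong consistency of an estimator by the truncated singular value decomposition
for an errors-in-variables regression model with collinearity, arXiv:2311.17407, 2023.

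\bibitem{BKSSM2006}
G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny and K.-R.~M\"uller,
In search of non-Gaussian components of a high-dimensional distribution,
J. Mach. Learn. Res., 7 (2006), 247--282.

\bibitem{BHSW2020}
M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth,
The gradient complexity of linear regression, Conference on Learning Theory, 2020; arXiv:1911.02212.

\bibitem{Demmel1987}
J.~W.~Demmel, The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems,
SIAM J. Numer. Anal., 24 (1987), 199--206.

\bibitem{DL2001}
L.~Devroye and G.~Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.

\bibitem{DGKPX2026}
I.~Diakonikolas, C.~Gao, D.~M.~Kane, A.~Pensia and D.~Xie,
Robust regression with adaptive contamination in response: optimal rates and computational barriers,
arXiv:2604.04228, 2026.

\bibitem{Efron2011}
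B.~Efron, Tweedie's formula and selection bias, J. Amer. Statist. Assoc., 106 (2011), 1602--1614.

\bibitem{Gleser1981}
L.~J.~Gleser, Estimation in a multivariate ``errors in variables'' regression model: large sample results,
Ann. Statist., 9 (1981), 24--44.

\bibitem{GV1980}
G.~H.~Golub and C.~F.~Van Loan, An analysis of the total least squares problem,
SIAM J. Numer. Anal., 17 (1980), 883--893.

\bibitem{HT2024}
D.~Halikias and A.~Townsend, Structured matrix recovery from matrix-vector products,
Numer. Linear Algebra Appl., 31 (2024), e2531.

\bibitem{LS1995}
L.-F.~Lee and J.~H.~Sepanski, Estimation of linear and nonlinear errors-in-variables models using validation data,
J. Amer. Statist. Assoc., 90 (1995), 130--140.

\bibitem{Petrov1995}
V.~V.~Petrov, Limit Theorems of Probability Theory, Oxford University Press, 1995.

\bibitem{Reiersol1950}
O.~Reiers{\o}l, Identifiability of a linear relation between variables which are subject to error,
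Econometrica, 18 (1950), 375--389.

\bibitem{Shklyar2018}
S.~Shklyar, Consistency of the total least squares estimator in the linear errors-in-variables regression,
arXiv:1810.09667, 2018.

\bibitem{Tikhomirov1980}
A.~N.~Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables,
Theory Probab. Appl., 25 (1980), 790--809.

\bibitem{ETS2025}
Two-phase validation sampling via principal components to improve efficiency in multi-model estimation
from error-prone biomedical databases, arXiv:2512.02182, 2025.

\bibitem{WYS2019}
H.~Wang, M.~Yang and J.~Stufken, Information-based optimal subdata selection for big data linear regression,
J. Amer. Statist. Assoc., 114 (2019), 393--405; arXiv:1710.10382.

\end{thebibliography}

\end{document}
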